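\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\ava}{{\scriptscriptstyle {\rm AvA}}}
\newcommand{\fvf}{{\scriptscriptstyle {\rm FvF}}}
\newcommand{\avf}{{\scriptscriptstyle {\rm AvF}}}
\newcommand{\fl}{\lfloor n/2\rfloor}
\newcommand{\ce}{\lceil n/2\rceil}

\title{Antagonistic tie-breaking in cumulative subtraction is always worst for three actions, but not for four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a self-interest cumulative subtraction game, two players take turns collecting pebbles from a heap, in amounts drawn from a common set $S$. Bhagat, Kulkarni, Larsson and Murali proved that if $|S|=2$, then neither player collects more when both break ties antagonistically than when both are friendly. They conjectured the same for every $S$. We determine the sizes of $S$ for which this is true. If $|S|\le 3$, then antagonistic play is worst, for both players at once, among \emph{all} pure subgame perfect equilibria. The same holds for finite sets of any size in which consecutive actions differ by at most $\min S$. For every size from four on, however, the conjecture has a counterexample, and with nine actions both players can be strictly better off under antagonism. We also prove two conjectures of the same authors on the agreement of antagonistic and zero-sum play, for two actions and for certain sets of three.
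\end{abstract}

\section{Introduction}
Fix a finite nonempty set $S$ of positive integers, called \emph{actions}. Alice and Bob move in turn on a heap of $h$ pebbles, and Alice begins. A move is to choose an $s\in S$ that does not exceed the current heap, and to collect $s$ pebbles from it. Play stops when fewer than $\min S$ pebbles remain. A player's utility is the number of pebbles that he or she has collected. Since the number of leftover pebbles depends on the play, the game is not zero-sum.

Larsson, Meir and Zick \cite{LMZ} introduced these games as a general-sum version of the scoring games in \cite{CLMW}. The solution concept is Pure Subgame Perfect Equilibrium (PSPE). Equilibrium utilities need not be unique, because two actions may be equally good for the mover and yet differ for the opponent. Among tied actions, a \emph{friendly} player picks one that is best for the opponent, and an \emph{antagonistic} player picks one that is worst. As in \cite{BKLM}, the four combinations are written FvF, FvA, AvF and AvA, with the starting player's convention first.

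Bhagat, Kulkarni, Larsson and Murali \cite[Theorem~3]{BKLM} showed that, if $|S|=2$, then each player does at least as well in FvF as in AvA. They conjectured this for all $S$ \cite[Conjecture~4]{BKLM}, with the support of random tests in the range $\max S\le25$, $h\le300$. Their proof changes the convention of one player at a time, and they observed that the monotonicity it relies on fails for $S=\{4,5,9\}$. We know of no later work on the conjecture. Here we prove a stronger form of it for up to three actions, and we refute it for four or more.

\subsection{The outcome function and an example}
For a combination $X$ of conventions, the \emph{outcome} $o_X(h)=(o^1_X(h),o^2_X(h))$ lists the PSPE utilities of the starting player and of the other player. We abbreviate $o_\ava(h)=(A(h),B(h))$. Both entries vanish if $h<\min S$, and otherwise
\begin{align*}
A(h)&=\max\{s+B(h-s)\mid s\in S,\ s\le h\},\\
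B(h)&=\min\{A(h-s)\mid s\in S,\ s\le h,\ s+B(h-s)=A(h)\}.
\end{align*}
The recursion for $o_\fvf$ has a maximum in the second line too.

Our counterexample is $S=\{16,40,47,53\}$ with $h=338$. Equilibrium plays and outcomes are as follows:
\[
\begin{array}{lll}
\text{AvA:}& 53,\,53,\,53,\,47,\,53,\,47,\,16,\,16, & o_\ava(338)=(175,163),\\
\text{FvF:}& 40,\,53,\,40,\,53,\,40,\,40,\,40,\,16,\,16,\quad & o_\fvf(338)=(176,162).
\end{array}
\]
In the second line, Alice steers the game to a heap of size $112$, where Bob is indifferent between $40$ and $16$. The detour pays off for her only if he resolves this tie in her favor, and it costs him a pebble.

\subsection{Outline}
Section~\ref{sec:main} states the main theorem and sets up the method. Section~\ref{sec:nospite} treats rulesets in which the antagonistic action is always the most harmful one for the opponent. Section~\ref{sec:spite} treats the remaining three-action rulesets. Section~\ref{sec:counter} gives the counterexamples and completes the proof of the main theorem. We close with open problems in Section~\ref{sec:open} and related work in Section~\ref{sec:related}.

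\section{General equilibria and the main result}\label{sec:main}
Let $E(h)$ be the set of utility pairs of all PSPE from a heap of size $h$, with the starting player listed first. Ties may be broken in any way, also depending on the history. In particular, $E(h)$ contains all four outcomes $o_X(h)$. Pairs are compared coordinatewise.

\begin{theorem}[Main Theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] If $|S|\le3$, then $o_\ava(h)\le(a,b)$ for every $h$ and every $(a,b)\in E(h)$. In particular, $o_\ava(h)\le o_\fvf(h)$.
\item[(ii)] The same holds for every finite $S$ in which consecutive actions differ by at most $\min S$.
\item[(iii)] For every $k\ge4$, there is a set of $k$ actions with heaps $h,h'$ such that $o^2_\ava(h)>o^2_\fvf(h)$ and $o^1_\ava(h')>o^1_\fvf(h')$.
\item[(iv)] For every $k\ge9$, there is a set of $k$ actions with a heap at which both players get strictly more in AvA than in FvF.
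\end{enumerate}
\end{theorem}

The zero-sum outcome is defined by $o_{\rm zs}(h)=\max\{s-o_{\rm zs}(h-s)\mid s\in S,\ s\le h\}$, with $o_{\rm zs}(h)=0$ for $h<\min S$. Our method also proves Conjectures~15 and~16 of \cite{BKLM}.

\begin{theorem}\label{thm:zs}
Suppose that $|S|=2$, or that $S=\{p<q<m\}$ with $q\le2p$ or $m\ge p+q$. Then $o_{\rm zs}(h)=A(h)-B(h)$ for all $h$.
\end{theorem}

\subsection{Spite}
\begin{defi}
A heap size $h$ is \emph{sound} if $o_\ava(h)\le(a,b)$ for all $(a,b)\in E(h)$. A legal action $s$ is \emph{spiteful} at $h$ if $A(h-s)<B(h)$.
\end{defi}

Thus a spiteful action hurts the opponent more than the antagonistic action does, necessarily at a cost to the mover.

\begin{lemma}[Spite]\label{lem:spite}
Suppose that all heaps smaller than $h\ge\min S$ are sound, and consider a PSPE from $h$ with utilities $(a,b)$. Then $a\ge A(h)$, and $b\ge B(h)$ unless the first action is spiteful. If $S$ has no spiteful action at any heap, then all heaps are sound and $o_{\rm zs}=A-B$.
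\end{lemma}
\begin{proof}
After any legal action $s$, the equilibrium induces a pair $(a_s,b_s)\in E(h-s)$. Since the mover may choose $s$, we have $a\ge s+b_s\ge s+B(h-s)$. Hence $a\ge A(h)$. If $s$ is the action played, then $b=a_s\ge A(h-s)$, which is at least $B(h)$ unless $s$ is spiteful.

In the absence of spiteful actions, soundness follows by induction. Moreover, every legal $s$ then satisfies $s+B(h-s)-A(h-s)\le A(h)-B(h)$, with equality for the antagonistic action. So $A-B$ satisfies the zero-sum recursion.
\end{proof}

\subsection{Surplus}
Let $m=\max S$. We write the heap $h=nm+r$, with $0\le r<m$, as the position $(n,r)$. The \emph{leader} (she) is the player to move if $n$ is even, and the other player if $n$ is odd. Her opponent is the \emph{follower} (he). If a play from $(n,r)$ gives $\fl m+x$ to the leader and $\ce m+y$ to the follower, we call $(x,y)$ its \emph{surplus}.

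Every play has $x+y\le r$. The action $m$ is legal in each of the first $n$ moves, so either player secures a nonnegative surplus by greedy play. Hence, in every PSPE,
\begin{equation}\label{eq:greedy}
x\ge0,\qquad y\ge0,\qquad x+y\le r.
\end{equation}

Suppose that the mover takes $s$, and that the rest of the play has surplus $(x',y')$. Put $\delta=m-s$. The surplus of the whole play is then given by the following rules.
\begin{equation}\label{eq:rules}
\begin{array}{c|c|c|c}
 &\text{next position}& n\text{ even}& n\text{ odd}\\ \hline
s>r\ \ (n\ge1)&(n-1,\,r+\delta),\text{ same leader}&(x'-\delta,\ y')&(x',\ y'-\delta)\\
s\le r&(n,\,r-s),\text{ roles exchanged}&(s+y',\ x')&(m+y',\ x'-\delta)
\end{array}
\end{equation}

Let $V_n(r)$ be the AvA surplus at $(n,r)$. The \emph{option} of an action is the pair that \eqref{eq:rules} gives when $(x',y')$ is the AvA surplus at the next position. An action is \emph{futile} if its option gives the opponent a surplus greater than $r$. For example, if $n$ is odd, then every $s\le r$ is futile. By \eqref{eq:greedy}, a futile action is neither played in AvA nor spiteful. If all smaller heaps are sound, then it is not the first action of any PSPE.

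Write $(x,y)\preceq(x',y')$ if $x\le x'$ and $y\ge y'$. We verify formulas for $V_n(r)$ by induction on the heap size, using the following immediate consequence of the definitions.
\begin{quote}
$(*)$\quad Let $U$ be an option at $(n,r)$. Suppose that every non-futile option is $\preceq U$ if $n$ is even, and $\succeq U$ if $n$ is odd. Then $V_n(r)=U$, and no action is spiteful at $(n,r)$.
\end{quote}

Finally, let $p=\min S$, and for integers $u$ put
\[
g(u)=p\left\lfloor\frac{u}{2p}\right\rfloor,\qquad f(u)=g(u+p)=p+g(u-p).
\]
If only the action $p$ is used, then a heap $u\ge0$ yields the utilities $(f(u),g(u))$. Both functions are nondecreasing: $f$ jumps by $p$ at the odd multiples of $p$, and $g$ at the even ones. For $u\ge0$ and $d\ge p$, we have
\begin{gather}
u-p<f(u)+g(u)\le u,\qquad f(u)\le\max(p,u-p),\qquad g(u)\le\max(0,u-p),\label{eq:fg}\\
f(u+d)-f(u)\le d,\qquad g(u+d)-g(u)\le d.\label{eq:lip}
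\end{gather}
The last two inequalities hold because $p\lceil d/(2p)\rceil\le d$.

\section{Rulesets without spite}\label{sec:nospite}
We find three families of rulesets in which no action is ever spiteful.

\begin{lemma}[Small Gaps]\label{lem:gaps}
If consecutive actions of $S$ differ by at most $p=\min S$, then no action is spiteful.
\end{lemma}
\begin{proof}
Let $\Sigma_N=\{0\}\cup\{s_0+\dots+s_N-Nm\mid s_0,\dots,s_N\in S\}$, and let $\sigma_N(r)$ be the largest element of $\Sigma_N$ that is at most $r$. This is nondecreasing in both $N$ and $r$. We verify by $(*)$ that $V_n(r)=(\sigma_N(r),0)$, where $N=\fl$. This is clear at terminal positions.

Let $n$ be odd. An action $s>r$ has the option $(\sigma_N(r+\delta),-\delta)\succeq(\sigma_N(r),0)$, with equality for $s=m$.

Let $n$ be even. An action $s\le r$ has the option $(s,\sigma_N(r-s))$, and a legal action $s>r$ has the option $(\sigma_{N-1}(r+\delta)-\delta,0)$. Each first coordinate is either nonpositive or an element of $\Sigma_N\cap[0,r]$. So all options are $\preceq(\sigma_N(r),0)$, and it remains to attain this pair.

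If $n=0$, then the largest legal action $s$ attains it, since $r-s<p$ by the gap condition. If $n>0$ and $\sigma_{N-1}(r)=\sigma_N(r)$, then $m$ attains it. Otherwise, write $\sigma_N(r)=s_0+\dots+s_N-Nm$, which is at most $s_0$. Then $s_0>r$, for otherwise $s_0\le\sigma_{N-1}(r)<\sigma_N(r)$. With $\delta=m-s_0$, the number $\sigma_N(r)+\delta$ belongs to $\Sigma_{N-1}\cap[0,r+\delta]$. Hence $s_0$ attains the pair.
\end{proof}

\begin{lemma}[A Dominant Action]\label{lem:dominant}
Let $T$ be a set of one or two actions with no spiteful action, and let $m\ge2\max T$. Then $T\cup\{m\}$ has no spiteful action.
\end{lemma}
\begin{proof}
Let $q=\max T$, and let $(a(r),b(r))$ be the AvA outcome for $T$. It equals $(f(r),g(r))$ if $r<q$, and $a(r)\ge q$ if $r\ge q$. We verify that $V_n(r)=U:=(a(r),b(r))$. For $n=0$ the two games coincide, so let $n\ge1$. The option of $m$ is $U$. For $s\in T$, note that $\delta=m-s\ge q$.

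If $n$ is odd, then every $s\in T$ is futile. Indeed, if $s>r$, then the leader gets $a(r+\delta)\ge q>r$.

Let $n$ be even. If $s\le r$, then the option is $(s+b(r-s),a(r-s))$, which is $\preceq U$ by the assumption on $T$. Let $s\in T$ with $s>r$. Let $s'$ be the antagonistic action at the heap $r+\delta$ in the game $T$, and put $r'=r+\delta-s'\ge r$. The option of $s$ is $(b(r')-(r'-r),\,a(r'))$. If $r'\ge q$, then $s$ is futile. If $r'<q$, then $a(r')=f(r')\ge g(r)=b(r)$, and
\[
b(r')-(r'-r)=g(r')-(r'-r)\le f(r)=a(r).
\]
Here we use $g(r')\le g(r+p)=f(r)$ if $r'-r\le p$, and \eqref{eq:lip} otherwise. Thus $(*)$ applies.
\end{proof}

For the rest of this section and throughout the next, let $S=\{p<q<m\}$ and $\alpha=m-q$. For $0\le r<m$, define
\[
e=e(r)=\left\lceil\frac{q-r}{\alpha}\right\rceil\ge0,\qquad z=z(r)=q-e\alpha,\qquad\text{so that}\quad r-\alpha<z\le r.
\]
Playing $q$ instead of $m$ is a sacrifice of $\alpha$. The leader needs $e$ such sacrifices to make room for an extra move $q$, and her net gain is then $z$. If $r<q$, then $e(r+\alpha)=e-1$ and $z(r+\alpha)=z+\alpha$.

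\begin{lemma}[Large Sacrifices]\label{lem:middle}
If $p\le\alpha<q$, then no action is spiteful.
\end{lemma}
\begin{proof}
Put $t=r-z$, so that $0\le t<\alpha<q$, and let
\[
P(r)=(f(r),g(r)),\qquad Q(r)=(z+g(t),f(t)).
\]
Each of these pairs has its sum in $(r-p,r]$ and its second coordinate divisible by $p$. Hence they are comparable under $\preceq$. We verify that
\[
V_n(r)=\begin{cases}Q(r)&\text{if } e=0,\\ \max_\preceq\{P(r),Q(r)\}&\text{if }1\le e\le\fl,\\ P(r)&\text{if }e>\fl.\end{cases}
\]
Call the right-hand side $U$. The formula is clear at terminal positions. If $r<q$, then the definition of $Q$ and \eqref{eq:lip} give
\begin{equation}\label{eq:PQ}
Q(r+\alpha)=Q(r)+(\alpha,0),\qquad P(r+\alpha)-(\alpha,0)\preceq P(r)\preceq P(r+\alpha)-(0,\alpha).
\end{equation}

\smallskip\noindent\emph{Case 1, $n$ odd.} The option of $m$ is $U$. An action $s\in\{p,q\}$ with $s>r$ and $r+m-s\ge q$ gives the leader at least $q>r$, and so it is futile. Since $m-p\ge q$, only $s=q$ with $r+\alpha<q$ remains. By \eqref{eq:PQ}, its option is $\succeq P(r)$, and it is $\succeq Q(r)$ if $e\le\fl$. Thus it is $\succeq U$.

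\smallskip\noindent\emph{Case 2, $n$ even.} We check that every legal action has an option $\preceq U$. For $m$ this is clear.
\begin{itemize}
\item Action $q\le r$. Here $r-q=t$ and $V_n(t)\succeq P(t)$, so the option is $\preceq Q(r)=U$.
\item Action $q>r$. By \eqref{eq:PQ}, either the option is $\preceq P(r)$, or it equals $Q(r)$ and $e\le n/2$.
\item Action $p>r$. The next position is $(n-1,q+t')$, where $t'=r+\alpha-p<\alpha$. By \eqref{eq:fg}, the option $(p-\alpha+g(t'),f(t'))$ is $\preceq(0,0)=P(r)$.
\item Action $p$, with $p\le r<p+q$. Since $V_n(r-p)\succeq P(r-p)$, the option is $\preceq P(r)$. This suffices if $r<q$. If $r\ge q$, then $P(r)\preceq Q(r)$. Indeed, $g(r)=f(r-p)\ge f(r-q)$, and $f(r)=p+g(r-p)\le q+g(r-q)$. The last inequality follows from \eqref{eq:lip} if $q\ge2p$, and from $g(r-p)=0$ otherwise.
\item Action $p$, with $r\ge p+q$. The option is $(p+g(t),\,q+g(t-p))$, which is $\preceq Q(r)$ because $f(t)<q$.
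\end{itemize}
If $n=0$, then the largest legal action attains $U$. If $n>0$, then $m$ attains $U$, except possibly when $e=n/2$ and $U=Q(r)$. In that case the option of $q$ is $\succeq Q(r)$ by \eqref{eq:PQ}, and hence it equals $U$.
\end{proof}

\begin{proposition}\label{prop:nospite}
No action is spiteful if $|S|\le2$, or if $S=\{p<q<m\}$ with $q\le2p$ or $m\ge p+q$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:gaps} covers singletons and the pairs $\{p<q\}$ with $q\le2p$. Lemma~\ref{lem:dominant} then covers the other pairs, and hence the triples with $m\ge2q$. Lemma~\ref{lem:middle} covers $p+q\le m<2q$. Finally, if $m<p+q$ and $q\le2p$, then Lemma~\ref{lem:gaps} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zs}]
This follows from Proposition~\ref{prop:nospite} and Lemma~\ref{lem:spite}.
\end{proof}

\section{The remaining three-action rulesets}\label{sec:spite}
In this section we assume that
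\[
\alpha<p\qquad\text{and}\qquad q>2p,
\]
and we put $\beta=m-p$, so that $\beta>p+\alpha$. Spiteful actions can now occur. We first locate them by solving the AvA game. We then show that no equilibrium uses them to the opponent's disadvantage.

\subsection{The antagonistic outcome}
For $0\le\ell<e$, put
\[
F_\ell(r)=f(r+\ell\alpha)-\ell\alpha,\qquad G_\ell(r)=g(r+\ell\alpha)-\ell\alpha,
\]
and put $F_e(r)=z$. Informally, these are the gains of the leader and of the follower from making $\ell$ sacrifices alone. Whenever the terms are defined,
\begin{equation}\label{eq:shift}
F_\ell(r+\alpha)=F_{\ell+1}(r)+\alpha,\qquad G_\ell(r+\alpha)=G_{\ell+1}(r)+\alpha.
\end{equation}
Call $(n,r)$ \emph{closed} if $e\le\fl$ and $z\ge p$, and \emph{open} otherwise. Every position with $r\ge q$ is closed. Define
\begin{align*}
x_n(r)&=\max\{F_\ell(r)\mid 0\le\ell\le\min(\fl,e)\},\\
y_n(r)&=\begin{cases}0&\text{if $(n,r)$ is closed},\\ \max\{G_\ell(r)\mid0\le\ell\le\min(\ce,e-1)\}&\text{if $(n,r)$ is open}.\end{cases}
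\end{align*}
Both are nonnegative, and $x_n(r)\ge p$ if $r\ge p$. Let $j=\lfloor r/p\rfloor$, and let $i=i(r)$ be the least integer such that $r+i\alpha\ge(j+1)p$.

\begin{lemma}[Profitable Sacrifices]\label{lem:records}\leavevmode
\begin{enumerate}
\item[(a)] Let $1\le\ell<e$. If $F_\ell(r)>F_k(r)$ for all $k<\ell$, then $j$ is even, $\ell=i$, and $F_\ell(r)=f(r)+p-i\alpha$. If $G_\ell(r)>G_k(r)$ for all $k<\ell$, then $j$ is odd, $\ell=i$, and $G_\ell(r)=g(r)+p-i\alpha$. In particular, $y_n(r)=0$ if $r<p$.
\item[(b)] If $(n,r)$ is closed, then $x_n(r)=z$.
\item[(c)] Let $r<q$. Then $x_n(r+\alpha)\ge x_n(r)$. If $(n,r)$ and $(n,r+\alpha)$ are open, then also $y_n(r+\alpha)\ge y_n(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $f$ have $c$ jumps in $(r,r+\ell\alpha]$. Then $cp>\ell\alpha>2(c-1)p$, so $c=1$ and $\ell\alpha<p$. The jump is therefore at $(j+1)p$, and $j$ is even. Since $F_\ell(r)$ exceeds all earlier terms, $\ell$ is the first index that reaches the jump. The same argument applies to $g$.

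(b) For $\ell<e$, \eqref{eq:fg} gives $F_\ell(r)\le\max(p,r-p)\le z$.

(c) The term with $\ell=0$ does not decrease when $r$ is replaced by $r+\alpha$. For the other terms, use \eqref{eq:shift}.
\end{proof}

Call $(n,r)$ \emph{critical} if $n$ is even, $e\le n/2$, $z<p\le r$ and $y_n(r)>0$.

\begin{lemma}[Antagonistic Outcome]\label{lem:ava}
We have $V_n(r)=(x_n(r),y_n(r))$. No action is spiteful, except for $q$ at a critical position.
\end{lemma}
\begin{proof}
Let $U=(x_n(r),y_n(r))$ and $N=\fl$. The claim is clear at terminal positions, and we proceed by $(*)$.

\smallskip\noindent\emph{Case 1, $n=2N+1$.} The action $p$ is futile: if $p>r$, then the leader gets $x_{n-1}(r+\beta)\ge p$. The options that remain are
\[
(x_n(r),\,y_{n-1}(r))\ \text{ for }m,\qquad(x_n(r+\alpha),\,y_{n-1}(r+\alpha)-\alpha)\ \text{ for }q>r.
\]
If $(n,r)$ is closed, then so are the next positions. Then both options are $\succeq U$, and the first equals $U$. If $(n,r)$ is open, then both are $\succeq U$ by Lemma~\ref{lem:records}(c) and \eqref{eq:shift}, and the first equals $U$ unless $y_{n-1}(r)<y_n(r)$.

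In this last case, Lemma~\ref{lem:records}(a) shows that $j$ is odd and $i=N+1<e$. So $(n-1,r+\alpha)$ is open, and $q$ gives the follower at least $G_{N+1}(r)=y_n(r)$. Since $j$ is odd and $r+i\alpha<(j+2)p$, it gives the leader at most $f(r+i\alpha)=f(r)\le x_n(r)$. Hence the option of $q$ is $U$.

\smallskip\noindent\emph{Case 2, $n=2N$.} We first compare the option of each legal action with $U$.
\begin{itemize}
\item Action $q\le r$. Since $r-q<p$, the option is $(q,x_n(r-q))\preceq(q,0)=U$.

\item Action $p\le r$. The option is $(p+y_n(r-p),\,x_n(r-p))$. Since $F_\ell(r-p)=G_\ell(r)$ for $\ell<e$, its second coordinate is at least $y_n(r)$. Since $r-p<q$, its first coordinate is at most $p+g(u)-\ell\alpha$ for some $\ell\le N$ with $u=r-p+\ell\alpha<q$. If $\ell<e$, this equals $F_\ell(r)$. If $\ell\ge e$, it is less than $F_e(r)$, because $p+g(u)<q/2+q/2$. So the option is $\preceq U$.

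\item Action $p>r$. Here $y_n(r)=0$, so only the first coordinate matters. It is $F_\ell(r+\beta)-\beta$ for some $\ell\le N-1$. If $\ell<e(r+\beta)$, then this is at most $\max(p-\beta,r-p)<0$, by \eqref{eq:fg}. Otherwise, we use the identities
\begin{equation}\label{eq:beta}
e(r+\beta)=i-1,\qquad z(r+\beta)-\beta=p-i\alpha=F_i(r)\qquad(r<p).
\end{equation}
They give $i\le N$, and the first coordinate is $F_i(r)\le x_n(r)$. So the option is $\preceq U$.

\item Actions $m$ and $q>r$. The first coordinates are $x_{n-1}(r)$ and $x_{n-1}(r+\alpha)-\alpha$, and both are at most $x_n(r)$. If $(n,r)$ is closed, this suffices. If it is open, then so is $(n-1,r)$, and $y_{n-1}(r)=y_n(r)$. So the option of $m$ is $\preceq U$. By Lemma~\ref{lem:records}(c), the same holds for $q$ if $(n-1,r+\alpha)$ is open. If that position is closed, then $e\le N$, so $z<p$, and the option of $q$ is $(z,0)$. This is $\preceq U$ unless $y_n(r)>0$, in which case $r\ge p$ and $(n,r)$ is critical.
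\end{itemize}
At a critical position, $q$ gives the mover $z<p\le x_n(r)$. So it does not affect the AvA outcome, once we know that $U$ is an option. We show this next.

If $n=0$, then the largest legal action attains $U$. Let $N\ge1$. If $(n,r)$ is closed, then $U=(z,0)$ is attained by $m$ if $e<N$, and by $q$ if $e=N$. If $(n,r)$ is open, then $m$ attains $U$ unless $x_{n-1}(r)<x_n(r)$. In that case $N\le e$, and $F_N(r)$ exceeds all earlier terms.

Suppose that $N=e$. Then $x_n(r)=z<p$, so $r<p$ and $U=(z,0)$. The action $q$ attains $U$, because $x_{n-1}(r+\alpha)=z+\alpha$ and $y_{n-1}(r+\alpha)=0$. For the latter, either $r+\alpha<p$, or else $z+\alpha=x_{n-1}(r+\alpha)\ge p$ and $(n-1,r+\alpha)$ is closed.

Suppose that $N<e$. By Lemma~\ref{lem:records}(a), $j$ is even, $i=N$, $i\alpha<p$, and $U=(F_i(r),g(r))$. We claim that $p$ attains $U$. If $r<p$, then \eqref{eq:beta} shows that $(n-1,r+\beta)$ is closed and that the option is $(F_i(r),0)$. If $r\ge p$, then $e(r-p)\ge e>N$, so $(n,r-p)$ is open. Hence $p+y_n(r-p)\ge p+G_i(r-p)=F_i(r)$. Also $x_n(r-p)=f(r-p)=g(r)$ by Lemma~\ref{lem:records}(a), since $j-1$ is odd.
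\end{proof}

\subsection{Arbitrary equilibria}
At a critical position, the leader will play $q$ only if later tie-breaking compensates her. The next lemma shows that there is no compensation when too few moves remain.

\begin{lemma}[Too Few Moves]\label{lem:late}
Suppose that all heaps up to and including $(n,r)$ are sound. Let $N=\fl$, and let $(x,y)$ be the surplus of a PSPE from $(n,r)$.
\begin{enumerate}
\item[(a)] If $r+N\alpha<p$, then $(x,y)=(0,0)$.
\item[(b)] If $p\le r<2p$ and $e>N$, then $x<p+\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove both parts by induction on the heap size. If the first action is $m$, then the relevant hypothesis is preserved, and we are done. For odd $n$, the action $p$ is futile, as we saw in the previous proof.

(a) The position is terminal if $n=0$. For $n\ge1$ we rule out $q$ and $p$. If $(n-1,r+\alpha)$ satisfies the hypothesis of (a), then $q$ gives the mover the surplus $-\alpha$, contrary to \eqref{eq:greedy}. If it does not, then $n$ is odd and $p\le r+(N+1)\alpha<2p$. Thus $x_{n-1}(r+\alpha)\ge p-N\alpha>r$, and $q$ is futile.

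Now let $n$ be even, and consider $p$. By \eqref{eq:beta}, $e(r+\beta)=i-1>N-1$, so $(n-1,r+\beta)$ is open. If $r+\beta\ge2p$, then $y_{n-1}(r+\beta)\ge p>r$, and $p$ is futile. Otherwise, (b) applies to the next position and gives $x<p+\alpha-\beta<0$, which is impossible.

(b) The position is open, and $j=1$. If $i\le\min(\ce,e-1)$, then soundness gives $y\ge G_i(r)=p-i\alpha>r-p-\alpha$. Hence $x\le r-y<p+\alpha$. So assume that
\begin{equation}\label{eq:late}
i>\min(\ce,e-1)\ge N.
\end{equation}
In particular, $r+N\alpha<2p$. Let $n$ be even. Then $p$ leads to a position covered by (a), so that $x=p$. The action $q$, if legal, leads to a position covered by (b).

Let $n$ be odd, and consider $q$. If $e=N+1$, then $x_{n-1}(r+\alpha)\ge z+\alpha>r$, and $q$ is futile. If $e>N+1$, then $i>N+1$ by \eqref{eq:late}, and $(n-1,r+\alpha)$ is covered by (b).
\end{proof}

\begin{proposition}\label{prop:sound}
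If $S=\{p<q<m\}$ with $q>2p$ and $m<p+q$, then all heaps are sound.
\end{proposition}
\begin{proof}
We use induction on the heap size. By Lemmas~\ref{lem:spite} and~\ref{lem:ava}, it suffices to consider a PSPE that starts with $q$ at a critical position $(n_0,r_0)$, where all smaller heaps are sound. We must show that the follower's surplus is at least $\gamma:=y_{n_0}(r_0)>0$.

In this proof, $e$, $z$ and $i$ refer to $r_0$. We have $p\le r_0<z+\alpha<2p$, so Lemma~\ref{lem:records}(a) gives
\[
\gamma=p-i\alpha,\qquad i<e,\qquad r_0+i\alpha\ge2p.
\]
Put $r_\ell=r_0+\ell\alpha$.

\smallskip\noindent\emph{Claim.} Let $1\le\ell\le e$, $n<n_0$ and $N=\fl\ge e-\ell$. Then the surplus $(x,y)$ of any PSPE from $(n,r_\ell)$ satisfies $y\ge\gamma$ or $x\le z+\ell\alpha$.

\smallskip
We prove the claim by induction on $n$. Let $n$ be odd. Then $p$ is futile. So is $q$, since either $\ell=e$ and $q\le r_\ell$, or $x_{n-1}(r_{\ell+1})\ge z+(\ell+1)\alpha>r_\ell$. Thus $m$ is played, and the induction hypothesis applies.

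Let $n$ be even. Put $k=\max(0,i-\ell)$, so that $k\le N$, $r_\ell+k\alpha\ge2p$ and $p-k\alpha\ge\gamma$. We distinguish cases by the first action.
\begin{itemize}
\item Action $p$. By soundness, $y\ge x_n(r_\ell-p)\ge F_k(r_\ell-p)\ge p-k\alpha\ge\gamma$.
\item Action $m$. If $N>e-\ell$, then the induction hypothesis applies. Otherwise $N=e-\ell\ge1$, so $(n-1,r_\ell)$ is open and $k<e-\ell$. By soundness, $y\ge G_k(r_\ell)\ge p-k\alpha\ge\gamma$.
\item Action $q$, with $\ell<e$. Apply the induction hypothesis to $(n-1,r_{\ell+1})$.
\item Action $q$, with $\ell=e$. The roles are exchanged, and the next position is $(n,u)$, where $u=r_0-z$ satisfies $r_0-p<u<\alpha$. If $u+N\alpha<p$, then Lemma~\ref{lem:late}(a) gives $x=q=z+e\alpha$. Otherwise $i(u)\le N$. Moreover $i(u)\le i$, because $u+i\alpha>p$. By soundness, $y\ge x_n(u)\ge p-i(u)\alpha\ge\gamma$.
\end{itemize}
This proves the claim.

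Our PSPE moves from $(n_0,r_0)$ to $(n_0-1,r_1)$, where the claim applies. So either the follower's surplus is at least $\gamma$, or the leader's surplus from $(n_0,r_0)$ is at most $z<p\le x_{n_0}(r_0)$. Lemma~\ref{lem:spite} excludes the second alternative.
\end{proof}

\section{Counterexamples and a proof of the main result}\label{sec:counter}
In the last proof, whenever there was time to compensate the leader, there was also time for the follower to collect his full gain $\gamma$. A fourth action can separate these two events. In the ruleset below, one can earn an extra move $16$ either slowly, by sacrificing $6$ twice for a net gain of $4$, or quickly, by sacrificing $13$ once for a net gain of $3$.

\subsection{Four actions}
\begin{proposition}\label{prop:four}
For $S=\{16,40,47,53\}$, we have
\begin{align*}
o_\ava(338)&=(175,163),& o_\ava(391)&=(216,175),\\
o_\fvf(338)&=(176,162),& o_\fvf(391)&=(215,176).
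\end{align*}
\end{proposition}
\begin{proof}
The two heaps are the positions $(6,20)$ and $(7,20)$. We compute the surplus $W_n(r)$ in both conventions at once, using \eqref{eq:rules}. The actions $53,47,40,16$ have $\delta=0,6,13,37$. An entry $P/Q$ means $P$ in AvA and $Q$ in FvF.

For $n=0$ the computation is immediate. For $n=1$, the follower profits from a sacrifice only by moving into the range $32\le r\le39$. This gives:
\begin{center}
\begin{tabular}{|c|ccccccc|}\hline
$r$&0--15&16--18&19--25&26--31&32--39&40--46&47--52\\ \hline
$W_0(r)$&$(0,0)$&$(16,0)$&$(16,0)$&$(16,0)$&$(16,16)$&$(40,0)$&$(47,0)$\\
$W_1(r)$&$(0,0)$&$(16,0)$&$(16,3)$&$(16,10)$&$(16,16)$&$(40,0)$&$(47,0)$\\ \hline
\end{tabular}
\end{center}
For $n=2$ we list the result of every action. For an action that is not optimal, we show only the leader's surplus, or a bound on it.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|}\hline
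$r$&take 53&take 47&take 40&take 16&$W_2(r)$\\ \hline
0--2&$(0,0)$&$-6$&$-13$&$-21$&$(0,0)$\\
3--5&$0$&$-6$&$(3,0)$&$(3,0)$&$(3,0)$\\
6--9&$0$&$-6$&$(3,3)$&$(3,0)$&$(3,0)/(3,3)$\\
10--12&$0$&$(10,0)$&$3$&$(10,0)$&$(10,0)$\\
13--15&$0$&$(10,3)$&$3$&$(10,0)$&$(10,0)/(10,3)$\\
16--18&$(16,0)$&$10$&$3$&$(16,0)$&$(16,0)$\\
19--21&$(16,3)$&$10$&$3$&$(16,3)$&$(16,3)$\\
22--25&$(16,3)$&$10$&$3$&$(16,3)/(19,3)$&$(16,3)/(19,3)$\\
26&$(16,10)$&$10$&$3$&$(16,10)$&$(16,10)$\\
27--33&$16$&$10$&$(27,0)$&$\le19$&$(27,0)$\\
34--39&$16$&$(34,0)$&$(34,0)$&$\le19$&$(34,0)$\\
40&$(40,0)$&$34$&$(40,0)$&$19$&$(40,0)$\\
41--45&$40$&$(41,0)$&$40$&$\le26$&$(41,0)$\\
46&$40$&$(41,0)$&$(40,3)/(43,3)$&$16$&$(41,0)/(43,3)$\\
47--49&$(47,0)$&$(47,0)$&$\le43$&$16$&$(47,0)$\\
50--52&$(47,0)$&$(47,3)$&$40$&$16$&$(47,0)/(47,3)$\\ \hline
\end{tabular}
\end{center}
The second coordinate of $W_2(r)$ is at most $3$, except for the value $10$ at $r=26$. So for $n=3$, every action other than $53$ gives the follower a negative surplus, except for the action $47$ at $r=20$. Therefore
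\[
W_3(20)=(16,4),\qquad W_3(r)=W_2(r)\quad(r\ne20).
\]
Since the leader may take $53$, her surplus at $(4,r)$ is at least her surplus at $(3,r)$. By \eqref{eq:greedy}, it follows that $W_4(10)=(10,0)$, and that the second coordinate of $W_4(17)$ is at most $1$. We obtain:
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|}\hline
$r$&take 53&take 47&take 40&take 16&$W_4(r)$\\ \hline
4&$3$&$(4,0)$&$3$&$(4,0)$&$(4,0)$\\
20&$(16,4)$&$10$&$14$&$(16,4)$&$(16,4)$\\
26&$16$&$(21,0)$&$(21,0)$&$16$&$(21,0)$\\
33&$27$&$(28,0)$&$(28,0)/(30,3)$&$\le17$&$(28,0)/(30,3)$\\ \hline
\end{tabular}
\end{center}
For $u=10,17,26,32,33,39,41,46$, the leader's surplus at $(4,u)$ is at least $10,16,21,27,28,34,41,41$, respectively. Hence, at $(5,r)$ with $r\in\{4,20,26,33\}$, every action other than $53$ gives the leader more than $r$. So $W_5(r)=W_4(r)$ for these four values of $r$. By \eqref{eq:greedy}, this also gives $W_6(4)=(4,0)$.

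At $(6,20)$, the actions $53,47,40,16$ now yield, respectively,
\[
(16,4),\qquad(15,0),\qquad(15,0)/(17,3),\qquad(16,4).
\]
Thus $W_6(20)=(16,4)/(17,3)$. The leader's surplus at $(6,26)$ and at $(6,33)$ is at least $21$, so the follower takes $53$ at $(7,20)$, and $W_7(20)=W_6(20)$. Converting surplus to utility gives the stated outcomes.
\end{proof}

\begin{rem}
The same computation shows that the entries without a slash hold in every PSPE. The outcome at $338$ is thus decided by Bob's choice at the position $(2,6)$, the heap of size $112$. In particular, $o_\avf(338)=(176,162)$, so Bob gains by turning antagonistic against an antagonistic Alice. Problem~6 of \cite{BKLM} asks whether such a gain is impossible. It is impossible for $|S|\le3$, by Theorem~\ref{thm:main}(i), but not in general.
\end{rem}

\subsection{Both players can gain}
We now adjoin very large actions, which let the starting player choose between prescribed heaps.

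\begin{lemma}[Large Actions]\label{lem:large}
Fix one of the conventions AvA and FvF, and let $(a(u),b(u))$ be the outcome function of a finite ruleset $T$.
\begin{enumerate}
\item[(a)] Fix heap sizes $u_1,\dots,u_k$, let $H$ be sufficiently large, and adjoin the actions $H-u_1,\dots,H-u_k$ to $T$. At the heap $H$, the action $H-u_j$ yields $(H-u_j+b(u_j),\,a(u_j))$, and no action of $T$ is optimal.
\item[(b)] Fix $u$, and let $K$ be sufficiently large. In the ruleset $T\cup\{K\}$, the heaps $K+u$ and $2K+u$ have the outcomes $(K+b(u),\,a(u))$ and $(K+a(u),\,K+b(u))$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:greedy}, both $a(v)$ and $b(v)$ equal $v/2+O(1)$. Here and below, the implied constants do not depend on $v$, $H$ or $K$.

(a) For large $H$, the new actions are illegal at the heaps $u_j$. This gives the stated pairs, in which the mover gets $H-O(1)$. Suppose that the mover takes an action of $T$ instead. If a new action is then legal, the opponent obtains $H-O(1)$, and the mover only $O(1)$. If none is legal, the mover gets $H/2+O(1)$.

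(b) The first statement is a special case of (a). For the second, use induction on $u$. The action $K$ yields $(K+a(u),K+b(u))$. An action $s\in T$ with $s\le u$ yields $(K,K)$ plus the pair that it yields at the heap $u$ in the game $T$. After an action $s\in T$ with $s>u$, the opponent can take $K$ and obtain $3K/2+O(1)$, which leaves the mover less than $K$.
\end{proof}

\begin{proposition}\label{prop:nine}
There is a set of nine actions and a heap $H$ with $o_\ava(H)=o_\fvf(H)+(1,1)$.
\end{proposition}
\begin{proof}
We keep the notation $P/Q$ for AvA/FvF. Start with $\{48,120,141,159\}$, which is three times the previous ruleset. By Proposition~\ref{prop:four}, the heap $1173=3\cdot391$ has the outcome $(648,525)/(645,528)$. All utilities are multiples of $3$, so by \eqref{eq:greedy} the heap $1910=12\cdot159+2$ has the outcome $(954,954)$. Again by \eqref{eq:greedy}, the starting player gets at most $808$ from the heap $1603=10\cdot159+13$.

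We choose $K$, then $L$, and then $H$, each large enough for Lemma~\ref{lem:large} to apply in both conventions. First adjoin $K$. Next put $M=L+K$, and adjoin $L$ and $M-430$. Consider the following two heaps.
\begin{itemize}
\item $h_1=M+K+1173$. The action $L$ leaves $2K+1173$, and yields
\[
(M+525,\,K+648)\,/\,(M+528,\,K+645).
\]
This is the outcome, since the action $M-430$ leaves $K+1603$ and gives the mover at most $M-430+808=M+378$.
\item $h_2=M+1480$. The action $M-430$ leaves $1910$, and yields $(M+524,\,954)$. This is the outcome, since the action $L$ leaves $K+1480$ and gives the mover at most $L+1480<M$.
\end{itemize}
Finally, adjoin $H-h_1$ and $H-h_2$. At the heap $H$, these actions yield
\[
(H-M-525,\,M+525)\,/\,(H-M-528,\,M+528)\qquad\text{and}\qquad(H-M-526,\,M+524),
\]
respectively. Alice chooses the first in AvA and the second in FvF.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
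Part (i) follows from Lemma~\ref{lem:spite} and Propositions~\ref{prop:nospite} and~\ref{prop:sound}. Part (ii) follows from Lemmas~\ref{lem:spite} and~\ref{lem:gaps}. Propositions~\ref{prop:four} and~\ref{prop:nine} give (iii) for $k=4$ and (iv) for $k=9$. For larger $k$, adjoin actions that exceed the heaps in question.
\end{proof}

\section{Open problems}\label{sec:open}
The number of actions in Proposition~\ref{prop:four} is the least possible. We make no such claim about the size of those actions, or about the number nine in Proposition~\ref{prop:nine}.

\begin{problem}
What is the least number of actions for which both players can strictly prefer AvA to FvF at the same heap? By Theorem~\ref{thm:main}, it is between four and nine.
\end{problem}

Multiplying the actions and the heap by a common factor makes the gain from antagonism arbitrarily large, so it is natural to normalize it.

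\begin{problem}
What is the supremum of $(o^i_\ava(h)-o^i_\fvf(h))/\min S$ over all $S$, $h$ and $i\in\{1,2\}$? Proposition~\ref{prop:four} shows that it is at least $1/16$.
\end{problem}

\section{Discussion and related work}\label{sec:related}
The closest work is \cite{BKLM}, from which we take the question and the notation for outcomes. Its main theorem is the comparison with FvF in the case $|S|=2$ of Theorem~\ref{thm:main}(i). Our proof does not use that theorem, and it avoids unilateral changes of convention. Instead we solve the antagonistic game and bound every other equilibrium by it. This is why the ruleset $\{4,5,9\}$ causes no difficulty: it falls under Lemma~\ref{lem:middle}.

The self-interest model, with its friendly and antagonistic conventions, is due to Larsson, Meir and Zick \cite{LMZ}. Cohensius, Larsson, Meir and Wahlstedt \cite{CLMW} proved that the zero-sum outcome is eventually periodic, and they solved the zero-sum game for two actions and for $S=\{1,\dots,m\}$. The greedy bound behind \eqref{eq:greedy} comes from their paper, as does the idea of counting the sacrifices needed to win an extra move.

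Indifference has also been studied in general games of perfect information. Tran{\ae}s \cite{T} treats the choice among tied actions as a source of credible threats and promises, and Megiddo \cite{M} classifies such choices as friendly or unfriendly. In this language, Bob's antagonism at the heap of size $112$ is a credible threat that keeps Alice on a line that he prefers. Theorem~\ref{thm:main} shows that, in cumulative subtraction, it takes four actions before mutual antagonism can give a player more than some other equilibrium does.

\end{document}
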